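# TACT: Teacher Allocation and Certificate Transfer at the Minimax Rate for Robust Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free policy adaptation builds a student for a new reward preference from teachers trained for other preferences. Recent work certifies such students against observation attacks. It leaves open how close they can come to a policy retrained for the target, and how much smoothing the teachers helps. We determine the minimax regret up to absolute constants. Take $m$ objectives, $N$ teachers, attack budget $B$ and smoothing scale $\sigma$, and let $h=N^{-1/(m-1)}$. The regret is $\Theta(h^2+\min\{1,B/\sigma\}\,h)$ for the worst target and $\Theta(h^2+\min\{1,B/(\sigma\sqrt m)\}\,h)$ for a uniformly random target. Thus an attacker squares the number of teachers required, and smoothing removes this cost beyond an explicit noise level. We attain both rates with Teacher Allocation and Certificate Transfer (TACT), which certifies cumulative reward without target-side data or smoothness assumptions on the environment. The lower bounds hold for every aggregation rule, and even for every $N$-bit summary computed with full knowledge of the environment.

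## 1 Introduction

Suppose an operator has certified controllers for several trade-offs between speed, safety and wear. A new trade-off is requested, and no further training is possible. Zhao et al. [1] address this situation with CAST, which aggregates smoothed teachers and certifies the stability of the resulting student. In their experiments, smoothing improves the attacked return in 39 of 40 configurations. Their certificates, however, do not compare the student with the policy that retraining would have produced.

We ask how much any training-free method must lose in that comparison. This raises *three challenges*.

First, an attacker destroys convexity. Without attacks, a policy's value is linear in the preference, so the optimal value is convex. An attacker chooses a different attack for each preference, and a teacher that resists attacks on its own objective may be vulnerable on every nearby one.

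Second, smoothing limits the attacker's total influence but not its direction. Exploiting this limit requires teachers whose offset from the target is rarely a vulnerable direction.

Third, an aggregated student can outperform all of its teachers. A lower bound therefore cannot simply count the preferences that each teacher covers.

The following table gives our answer. Each entry is the order of $N^{1/(m-1)}$ that is necessary and sufficient for regret $\varepsilon$. The constants do not depend on $m$, the horizon or the state dimension.

| Setting | Every target | Uniformly random target |
|---|---|---|
| No attack (classical exponent) | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Attack, no smoothing | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Attack, smoothing | $\varepsilon^{-1/2}+\min\{1,\frac B\sigma\}\,\varepsilon^{-1}$ | $\varepsilon^{-1/2}+\min\{1,\frac B{\sigma\sqrt m}\}\,\varepsilon^{-1}$ |

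The contributions are the following:

- We give a rule that transfers a source certificate to any preference, and two teacher allocations under which it approaches the robust optimum (Thms. 1 and 2).
- We prove matching lower bounds for all training-free methods (Thms. 3 and 4). Robustness costs a power of the number of teachers, however they are aggregated.
- We locate the noise level at which this cost disappears. It is $\sigma\asymp B/\sqrt\varepsilon$ for every target and $\sigma\asymp B/\sqrt{m\varepsilon}$ for a random one.

## 2 Related Work

Three lines of work are relevant. Certified reinforcement learning (RL) bounds the effect of attacks on a given policy [2–4], including an aggregated one [1]. Zero-shot transfer builds policy sets that cover many preferences, usually without an attacker [5–9]. Work on robustness across tasks is the closest to ours. In particular, Slutzky et al. [10] show that robustness can increase the Lipschitz constant of the task-to-controller map in linear-quadratic control. To our knowledge, none of these works determines the minimax regret under attack or its dependence on smoothing. Appx. A gives details and credits the techniques we use.

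## 3 Preliminaries

**Multi-Objective RL under Attack.** An environment is a finite-horizon Markov decision process with states in $\mathbb R^d$, a fixed initial distribution, and a vector reward whose episode total $G$ lies in $[0,1]^m$. Preferences lie in the probability simplex $\Delta\subset\mathbb R^m$, of dimension $k=m-1\ge1$.

An attack shows the policy $s_t+\delta_t$ in place of the state $s_t$, subject to $\sum_t\|\delta_t\|_2^2\le B^2$. It may be randomized and may depend on the current state and the entire past. For $w\in\mathbb R^m$, let
$$V_\pi(w)=\inf_{\text{attacks}}\mathbb E[w\cdot G].$$
For $\omega\in\Delta$, the value $V_\pi(\omega)$ is the largest valid cumulative reward certificate for $\pi$.

**Smoothed Policies.** As in [2], a smoothed policy adds fresh $\mathcal N(0,\sigma^2I)$ noise to each observation and acts on the noisy history. Let $V^\star(w)$ be the supremum of $V_\pi(w)$ over smoothed policies. Put
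$$\mu=B/\sigma,\qquad \tau=\min\{1,\mu\},\qquad \bar\tau=\min\{1,\mu/\sqrt m\},$$
with $\mu=0$ if $B=0$, and $\mu=\infty$ if $\sigma=0<B$.

Let $P_\pi$ be the law of $G$ under $\pi$ without attack, and let $J_\pi$ be its mean. With $Q$ ranging over laws on $[0,1]^m$, define
$$\Gamma_\pi(w)=\inf\{\mathbb E_Q[w\cdot G]:\ \mathrm{KL}(Q\|P_\pi)\le\mu^2/2\}.$$
The functions $V_\pi$, $V^\star$ and $\Gamma_\pi$ are 1-Lipschitz in $\ell_1$.

**Lemma 1 (Change of preference).** *For every smoothed $\pi$ and all $w,w'\in\mathbb R^m$,*
$$V_\pi(w+w')\ge V_\pi(w)+\Gamma_\pi(w'),\qquad \Gamma_\pi(w')\ge J_\pi\cdot w'-\tau\|w'\|_1 .$$

**Training-Free Adaptation.** A *trainer* with tolerance $\eta>0$ is a measurable map from preferences to certified teachers. Given $\omega$, it returns a smoothed policy $\pi$, the law $P_\pi$, and a certificate $c$ with
$$V^\star(\omega)-\eta\le c\le V_\pi(\omega).$$
An *$N$-teacher method* calls the trainer at most $N$ times, possibly adaptively and at random. It then receives a target $\omega$ and outputs a student $\pi_S$, which may be any policy, smoothed or not. Its regret is $V^\star(\omega)-V_{\pi_S}(\omega)$.

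Let $R_N^{\max}$ be the infimum over methods of the supremum of the expected regret over environments, trainers and targets. Define $R_N^{\rm avg}$ in the same way, with the target drawn uniformly from $\Delta$. Throughout, $h=N^{-1/k}$.

## 4 TACT: Teacher Allocation and Certificate Transfer

Let teacher $i$ have source preference $\omega_i$ and certificate $c_i$, and write $J_i=J_{\pi_i}$ and $\Gamma_i=\Gamma_{\pi_i}$. For a target $\omega$, TACT computes
$$\mathrm{Cert}(\omega)=\max_i\{c_i+\Gamma_i(\omega-\omega_i)\}$$
and follows a maximizing teacher for the whole episode. Lem. 1 gives $V_{\pi_S}(\omega)\ge\mathrm{Cert}(\omega)$. The smoothing bound is applied only to the *difference* of preferences, so its slack vanishes as the target approaches a source. It remains to place the sources.

### 4.1 Allocation for Arbitrary Targets

After $t$ calls, define for $\omega\in\Delta$ and $p\in[0,1]^m$
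$$\ell_t(\omega)=\max_{i\le t}\{c_i+J_i\cdot(\omega-\omega_i)-\tau\|\omega-\omega_i\|_1\},$$
$$F_t(\omega,p)=\min_{i\le t}\{c_i+p\cdot(\omega-\omega_i)+\tau\|\omega-\omega_i\|_1\}.$$
The first value is already certified. The second bounds, up to $\eta$, what an undiscovered policy with clean return $p$ could achieve.

Start at any $\omega_1$. Choose $(\omega_{t+1},p_{t+1})$ to maximize $F_t(\omega,p)-\ell_t(\omega)$, and train the next teacher at $\omega_{t+1}$.

### 4.2 Allocation for Random Targets

For $t\in\mathbb R^k$, let $\mathrm{gap}(t)=(t_1,t_2-t_1,\dots,1-t_k)$. This map identifies $T=\{0\le t_1\le\dots\le t_k\le1\}$ with $\Delta$. Put $\rho=9h$ and $\alpha=\rho/m$. If $\rho>1$, train one arbitrary teacher.

Otherwise, shift the lattice $\alpha\mathbb Z^k$ by a uniform vector in $[0,\alpha)^k$. For each shifted lattice point $t'$ within $\ell_\infty$ distance $\alpha/2$ of $T$, train a teacher at the positive part of $\mathrm{gap}(t')$, normalized to sum to one.

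## 5 Robustness Certification for TACT

**Theorem 1 (Certification for every target).** *With the allocation of Sec. 4.1, simultaneously for all $\omega\in\Delta$,*
$$\mathrm{Cert}(\omega)\ge\ell_N(\omega)\ge V^\star(\omega)-968h^2-176\tau h-3\eta .$$

**Theorem 2 (Certification for a random target).** *The allocation of Sec. 4.2 uses at most $N$ teachers. In expectation over the shift and a uniform target $\omega$,*
$$\mathbb E[V^\star(\omega)-\mathrm{Cert}(\omega)]\le810h^2+9\bar\tau h+\eta .$$

Thm. 1 rests on a packing argument in the space of preferences and returns. A round with a large gap either finds a much better teacher or rules out an optimistic return vector. Rounds of the same kind are well separated, even though $V^\star$ need not be convex.

The proof uses only $c_i$ and $J_i$. If $J_i$ is estimated to within $\zeta$ in each coordinate, the guarantee for $\ell_N$ holds with $\tau+\zeta$ in place of $\tau$. Accuracy $\zeta=h$ therefore preserves the rate.

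In Thm. 2, the random shift makes the offset between source and target a sum of independent centered terms. An attack of relative entropy $\mu^2/2$ can exploit only a fraction $\mu/\sqrt m$ of such an offset. The full proofs are in Appx. B and C.

## 6 Optimality

An *$N$-bit method* sees the entire environment and stores $N$ bits before the target is revealed. It builds the student from those bits, the target, and a random seed that is independent of the environment and available at both stages.

**Theorem 3 (Lower bounds for all methods).** *There is an absolute $c>0$ such that the following hold for all $m,N,B,\sigma$.*

1. *There is a finite family of two-step environments such that every $N$-bit method, even one designed for this family, has expected regret at least $c(h^2+\bar\tau h)$ on some member when the target is uniform.*
2. *For some such family and some target distribution, the same holds with $c(h^2+\tau h)$.*
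3. *On these families, for every $\eta>0$, there are trainers under which every $N$-teacher method is an $N$-bit method. This remains true if the method also receives every teacher's action-value functions.*

Part 3 covers every rule that builds the student from teacher policies and action values, as CAST [1] and generalized policy improvement [5] do. Thms. 1–3 together give the main result.

**Theorem 4 (Minimax regret of robust adaptation).** *There are absolute $c,C>0$ such that for all $m\ge2$, $N\ge1$, $B,\sigma\ge0$ and $\eta>0$,*
$$c(h^2+\tau h)\le R_N^{\max}\le C(h^2+\tau h+\eta),$$
$$c(h^2+\bar\tau h)\le R_N^{\rm avg}\le C(h^2+\bar\tau h+\eta).$$

Solving for $N$, with $\eta$ a small multiple of $\varepsilon$, gives the table in Sec. 1.

The hard environments consist of locked rooms, each suited to one preference. A room pays a bonus for reading the observation correctly, so a policy that collects the bonus can be steered. Steering at certain states is harmless at the room's own preference, but at a sufficiently different preference it cancels the bonus exactly. The full proof is in Appx. D.

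Appx. E derives two consequences. The first treats the per-step threat model of [1].

**Corollary 1 (Per-step attacks).** *For horizon $H\ge2$ and attacks limited to $\|\delta_t\|_2\le\epsilon_0$ at every step, Thm. 4 holds with $B=\epsilon_0\sqrt H$.*

**Corollary 2 (Generalization across tasks).** *Let $m\ge4$, and draw the sources and the target independently from one arbitrary distribution. Then $\mathbb E[V^\star-\mathrm{Cert}]\le C(h^2+\tau h+\eta)$. No method improves on the order $h^2+\tau h$ for all distributions.*

## 7 Conclusion

Robust adaptation without retraining has regret of order $h^2+\tau h$, or $h^2+\bar\tau h$ for a random target. The first term is the classical cost of covering a convex frontier. The second is due to the attacker, and smoothing controls its coefficient.

These are minimax statements, so aggregation can still help on a particular environment. The benchmark is the best policy at the same noise level, and the utility lost by adding noise is a separate matter. We count teachers and do not bound the computation needed to train or place them. The constants are not optimized.

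## A Related Work

**Certified robustness in RL.** Our threat model and smoothing procedure are those of [2]. CAST instead smooths action values or action quantiles, and its reward bound assumes a Lipschitz environment. Certificates obtained by optimizing over a divergence ball, such as $\Gamma_\pi$, appear in [4].

**Zero-shot transfer.** The transfer bound of [5] is first order in the distance to the nearest source, and [11] extends it to changes of dynamics. Kim et al. [8] give portfolio upper bounds from multiplicative grids. Cho et al. [9] give volumetric bounds on the number of directly deployed controllers, with loss measured against source performance. They also observe that a worst case over an ensemble can grow at first order in every direction. The attack-free exponent $\varepsilon^{-k/2}$ is classical in convex approximation [12, 13], and we do not claim it as new.

**Techniques.** Sec. 4.1 extends optimistic linear support [6, 7] and adaptive convex approximation [14, 15] to a nonconvex value function. Lem. 2 uses Minty's parametrization [16]. Thm. 2 combines dithered quantization [17] with an entropy argument of the kind used in [18]. Lem. 7 applies Behrend's sphere argument [19] and a Gilbert–Varshamov bound at several scales. Related point–line separation problems are studied in [20].

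## B Proofs for Arbitrary Targets

### B.1 Proof of Lem. 1

Suppose $0<\mu<\infty$. Compare the attacked and clean laws of the attacker's seed, the states, the noisy observations and the actions. They differ only in the conditional law of each observation, which is $\mathcal N(s_t+\delta_t,\sigma^2I)$ or $\mathcal N(s_t,\sigma^2I)$. By the chain rule, their relative entropy is $\mathbb E\sum_t\|\delta_t\|_2^2/(2\sigma^2)\le\mu^2/2$.

By data processing, every attacked law of $G$ is feasible in the definition of $\Gamma_\pi$. This is immediate when $\mu\in\{0,\infty\}$. The first inequality follows.

By Pinsker's inequality, a feasible $Q$ has total variation distance at most $\tau$ from $P_\pi$. The range of $w'\cdot G$ has length at most $\|w'\|_1$, which gives the second inequality. □

### B.2 Proof of Thm. 1

**Lemma 2 (Partition of preferences and returns).** *For $0<\rho\le1$ and $\tau\ge0$, the set $\Delta\times[0,1]^m$ can be split into at most $(4e/\rho)^k$ cells so that any two pairs in one cell satisfy*
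$$(p-p')\cdot(\omega-\omega')+2\tau\|\omega-\omega'\|_1\le\rho^2+4\tau\rho .$$

*Proof.* Let $\lambda=\rho/(\rho+4\tau)$. For $i\le k$, set $z_i=k\omega_i+\lambda(1+p_i-p_m)$. Then $z\ge0$ and $\sum_iz_i\le3k$. Assign cells according to $\lfloor z/\rho\rfloor$. Their number is at most
$$\binom{\lfloor3k/\rho\rfloor+k}{k}\le(4e/\rho)^k .$$

For two pairs in one cell, put $x_i=k(\omega_i-\omega_i')$. The coordinates of $\omega-\omega'$ sum to zero, so
$$(p-p')\cdot(\omega-\omega')=\frac1{k\lambda}\sum_{i\le k}(z_i-z_i'-x_i)x_i,\qquad \|\omega-\omega'\|_1\le\frac2k\sum_{i\le k}|x_i| .$$
Since $|z_i-z_i'|\le\rho$ and $4\tau\lambda\le\rho$, the left side of the claim is at most
$$\frac1{k\lambda}\sum_{i\le k}(2\rho|x_i|-x_i^2)\le\frac{\rho^2}\lambda=\rho^2+4\tau\rho. \qquad\square$$

*Proof of Thm. 1.* Lem. 1 gives $\mathrm{Cert}\ge\ell_N$. Put $\rho=22h$ and $g=2(\rho^2+4\tau\rho+\eta)$. We must show $V^\star-\ell_N\le g+\eta$. Since $V^\star-\ell_N\le2+2\tau+\eta$ always, we may assume $\rho\le1$.

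Let $g_t=\max_{\omega,p}\{F_t(\omega,p)-\ell_t(\omega)\}$, which is nonincreasing in $t$. Every smoothed $\pi$ has $V_\pi(\omega_i)\le c_i+\eta$, so Lem. 1 gives $V_\pi(\omega)\le F_N(\omega,J_\pi)+\eta$. Hence it suffices to prove $g_N\le g$.

Suppose not, and imagine running one more round. Each of the $N$ rounds $t=2,\dots,N+1$ has $g_{t-1}>g$. Call round $t$ *high* if $c_t>\ell_{t-1}(\omega_t)+g/2$, and *low* otherwise. Take two rounds $s<t$ and put $w=\omega_t-\omega_s$.

*Both rounds are high.* The definition of $\ell_{t-1}$, and Lem. 1 applied to teacher $t$, give
$$c_t>c_s+J_s\cdot w-\tau\|w\|_1+g/2,\qquad c_s+\eta\ge c_t-J_t\cdot w-\tau\|w\|_1 .$$
Thus $(J_t-J_s)\cdot w+2\tau\|w\|_1>\rho^2+4\tau\rho$. The pairs $(\omega_s,J_s)$ and $(\omega_t,J_t)$ lie in different cells.

*Both rounds are low.* By the triangle inequality,
$$F_{s-1}(\omega_t,p_s)\ge F_{s-1}(\omega_s,p_s)+p_s\cdot w-\tau\|w\|_1 .$$
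Because $(\omega_s,p_s)$ maximized $F_{s-1}-\ell_{s-1}$, it follows that
$$\ell_{t-1}(\omega_t)\ge\ell_{s-1}(\omega_t)\ge\ell_{s-1}(\omega_s)+p_s\cdot w-\tau\|w\|_1\ge c_s-\tfrac g2+p_s\cdot w-\tau\|w\|_1 .$$
On the other hand,
$$\ell_{t-1}(\omega_t)+g<F_{t-1}(\omega_t,p_t)\le c_s+p_t\cdot w+\tau\|w\|_1 .$$
Thus $(p_t-p_s)\cdot w+2\tau\|w\|_1>g/2$. The pairs $(\omega_s,p_s)$ and $(\omega_t,p_t)$ lie in different cells.

Therefore $N\le2(4e/\rho)^k=2(4e/22)^kN<N$, a contradiction. □

## C Proofs for Random Targets

**Lemma 3 (Random offsets).** *Let $I\subseteq[k]$ and $w=\sum_{i\in I}U_i(e_i-e_{i+1})$, where the $U_i$ are independent and uniform on $[-\alpha/2,\alpha/2]$. For every fixed smoothed $\pi$, we have $\mathbb E\,\Gamma_\pi(w)\ge-\bar\tau m\alpha/2$.*

*Proof.* For $y\in[0,1]^m$ we have $|w\cdot y|\le m\alpha/2$, which settles the case $\mu\ge\sqrt m$.

Otherwise, Hoeffding's lemma gives $\mathbb E_we^{-\lambda w\cdot y}\le e^{\lambda^2\alpha^2m/8}$ for $\lambda>0$. Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, and then Jensen's inequality:
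$$-\mathbb E\,\Gamma_\pi(w)\le\frac{\mu^2/2+\log\mathbb E_w\mathbb E_{P_\pi}e^{-\lambda w\cdot G}}\lambda\le\frac{\mu^2}{2\lambda}+\frac{\lambda\alpha^2m}8 .$$
The infimum over $\lambda$ is $\mu\alpha\sqrt m/2$. □

*Proof of Thm. 2.* Since $V^\star-\mathrm{Cert}\le2+\eta$ always, assume $\rho=m\alpha\le1$.

**Number of teachers.** The cubes of side $\alpha$ centered at the selected lattice points have disjoint interiors. They lie in the simplex where every gap is at least $-2\alpha$, which has volume $(1+2\rho)^k/k!$. Since $m^k/k!\le e^k$, there are at most $(3e/\rho)^k\le N$ of them.

**Rounding.** Write the target as $\omega=\mathrm{gap}(t)$, and let $t'$ be the shifted lattice point nearest to $t$. Then $U=t'-t$ is uniform on $[-\alpha/2,\alpha/2]^k$ and independent of $t$. Put $\omega'=\mathrm{gap}(t')$, so that
$$w:=\omega'-\omega=\sum_{i\le k}U_i(e_i-e_{i+1}).$$
Fix $\omega$, apply Lems. 1 and 3 to any smoothed policy, and take the supremum over policies. Averaging over $\omega$ gives
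$$\mathbb EV^\star(\omega')\ge\mathbb EV^\star(\omega)-\bar\tau\rho/2. \tag{1}$$

**Boundary terms.** Let $X$ count the coordinates with $\omega_i'<\alpha$. Each such coordinate has $\omega_i<2\alpha$, an event of probability at most $2k\alpha$. Hence $\alpha\,\mathbb EX\le2\rho^2$.

Let $\pi'$ be the teacher attached to $t'$, with source $\omega''$ and certificate $c'$. Every $\omega_i'\ge-\alpha$, so $\|\omega''-\omega'\|_1\le2\alpha X$.

Call $i\le k$ *free* if $\omega_i'\ge\alpha$ and $\omega_{i+1}'\ge\alpha$. Let $w_{\rm free}$ be the part of the sum defining $w$ that runs over free indices. At most $2X$ indices are not free, so $|(w-w_{\rm free})\cdot y|\le\alpha X$ for $y\in[0,1]^m$. By the Lipschitz property of $V^\star$ and $\Gamma_{\pi'}$,
$$\mathrm{Cert}(\omega)\ge c'+\Gamma_{\pi'}(\omega-\omega'')\ge V^\star(\omega')-\eta+\Gamma_{\pi'}(-w_{\rm free})-5\alpha X. \tag{2}$$

**Conditioning on the teacher.** The point $t'$ determines $\pi'$ and the free indices. Given $t'$, the vector $U$ is uniform on the part of its cube where $\omega_i'-U_i+U_{i-1}\ge0$ for all $i\le m$, with $U_0=U_m=0$. A free $U_i$ appears only in constraints that hold automatically. The free coordinates therefore remain independent and uniform.

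By symmetry and Lem. 3, $\mathbb E\,\Gamma_{\pi'}(-w_{\rm free})\ge-\bar\tau\rho/2$. Combining this with (1) and (2) bounds the expected loss by $10\rho^2+\bar\tau\rho+\eta$. □

## D Proofs for the Lower Bounds

### D.1 Locked Rooms

A *room* is a finitely supported distribution of states in $\mathbb R^d$, with actions $[K]$ and rewards in $[0,1]^m$. A *rule* maps the observed point to a distribution on $[K]$. Let $v_\theta(\omega)$ be the supremum, over smoothed rules, of the worst-case attacked $\omega$-reward in room $\theta$.

Given rooms indexed by a finite set $\Theta$ and keys $\beta\in\{0,1\}^\Theta$, build a two-step environment as follows. Translate the rooms so that their states are distinct, and add a start state and a dead end. Actions are triples $(\theta,b,a)\in\Theta\times\{0,1\}\times[K]$.

- At the start, $(\theta,b,a)$ leads to a random state of room $\theta$ if $b=\beta_\theta$, and to the dead end otherwise.
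- In room $\theta'$, it pays the room's reward for $a$ if $\theta=\theta'$.
- All other rewards are zero.

For every $\beta$, we have $V^\star(\omega)=\max_\theta v_\theta(\omega)$. Indeed, the policy that always plays $(\theta,\beta_\theta,\cdot)$, with last entry given by a smoothed rule, attains that rule's value. Conversely, any smoothed policy induces a smoothed rule conditional on entering a room. The attacker can spend its whole budget against that rule, and a wrong label only lowers the reward.

*Proof of Thm. 3, part 3.* All our families have this form. For each $\omega$, choose a room $\theta$ and a smoothed rule within $\eta$ of optimal, without reference to $\beta$. By Lipschitz continuity, finitely many choices suffice. The trainer returns the policy just described, with its exact robust value.

This reply depends on $\beta$ only through $\beta_\theta$. So do the teacher's action values, clean or attacked, for every preference. Trying any other room at the start yields zero whatever its key, because the teacher then plays the wrong label. Thus $N$ adaptive calls can be replayed from $N$ bits. □

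**Lemma 4 (Few rooms can be remembered).** *Let $\mathcal D$ be a target distribution, let $\gamma>0$, and let $f\ge12\gamma$ be a function on $\Delta$. Let $S_\theta\subseteq\Delta$ satisfy $\mathcal D(S_\theta)\le1/(48N)$. Suppose that for $\mathcal D$-almost every $\omega$:*

*(a) $\max_\theta v_\theta(\omega)\ge f(\omega)+\gamma$;*

*(b) each room $\theta$ has an attack under which every rule earns at most $f(\omega)+4\gamma\mathbf 1[\omega\in S_\theta]$.*

*Then every $N$-bit method has expected regret at least $\gamma/2$ for some $\beta$.*

*Proof.* Draw $\beta$ uniformly, and let $Z$ consist of the stored bits and the seed. Call $\theta$ *known* if some value of $\beta_\theta$ has conditional probability at least $3/4$ given $Z$. The keys are independent, so, with entropy $\mathrm H$ measured in bits,
$$\sum_\theta\big(1-\mathrm H(\beta_\theta\mid Z)\big)\le \mathrm I(\beta;Z)\le N .$$
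The posterior of a known key has entropy below $5/6$. Hence at most $6N$ rooms are known in expectation. The target lies in $S_\theta$ for some known $\theta$ with probability at most $1/8$.

Leave the start state unperturbed, and use the attack from (b) in the room entered. Given $Z$ and $\omega$, trying an unknown room earns at most $\frac34(f+4\gamma)\le f$. Trying a known room $\theta$ earns at most $f+4\gamma\mathbf 1[\omega\in S_\theta]$.

The expected return is therefore at most $\mathbb Ef+\gamma/2$, while $V^\star\ge f+\gamma$. Some $\beta$ has at least the average regret. □

### D.2 The Second-Order Term

Let $\varphi(\omega)=\frac1m\sum_ie^{-m\omega_i}$. On $\Delta$, its tangent plane at $\theta$ equals $\omega\cdot a(\theta)$, where
$$a_i(\theta)=-e^{-m\theta_i}+\frac1m\sum_j(1+m\theta_j)e^{-m\theta_j}\in[-1,1].$$
Room $\theta$ has one state, one action and reward $(3\cdot\mathbf 1+a(\theta))/4$. The inequality $p-q+q\log(q/p)\ge(\sqrt p-\sqrt q)^2$ gives
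$$D_\theta(\omega):=\varphi(\omega)-\omega\cdot a(\theta)\ge\frac1m\sum_{i\le k}\big(e^{-m\omega_i/2}-e^{-m\theta_i/2}\big)^2 .$$

For uniform $\omega$, the vector $(e^{-m\omega_i/2})_{i\le k}$ has density at most $k!(2/m)^ke^{m/2}\le(2e)^k$. A Euclidean ball of radius $\sqrt{mx}$ in $\mathbb R^k$ has volume at most $(4\pi ex)^{k/2}$. Thus
$$\mathbb P(D_\theta\le x)\le(32\sqrt x)^k .$$

Define $\gamma$ by $32\sqrt{8\gamma}=h/48$. Take $f=(3+\varphi)/4-2\gamma$ and $S_\theta=\{D_\theta<8\gamma\}$. By compactness, choose a finite $\Theta\subset\Delta$ with $\min_\theta D_\theta\le4\gamma$ everywhere. Room $\theta$ pays $f+2\gamma-D_\theta/4$, so Lem. 4 applies and gives regret $\Omega(h^2)$ for a uniform target.

### D.3 Rooms in Which an Attack Cancels the Bonus

From now on, let $\mu>0$. Put $\chi(a,z)=1$ if $a=z$, and $\chi(a,z)=-1/(K-1)$ otherwise. Extend $\chi$ linearly to random actions.

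**Lemma 5 (Steering).** *Take $K=2$ and $n=\lceil2/\mu\rceil$ if $\mu<5$. If $\mu\ge5$, take $n=1$ and $K=2^r$ for any integer $1\le r\le\mu^2/25$. There are distinct points $x_z$, points $y_z$ and $y_{j,z}$, and disjoint infinite sets $E_j$ avoiding the $x_z$, for $z\in[K]$ and $j\in[n]$, such that:*

*(i) $y_z$ is within distance $B$ of $x_z$, and $y_{j,z}$ is within distance $B$ of every point of $E_j$;*

*(ii) every rule $\psi$ satisfies $\sum_{j,z}\chi(\psi(y_{j,z}),z)=\sum_z\chi(\psi(y_z),z)$;*

*(iii) some smoothed rule has $\mathbb E\chi(a,z)\ge1/2$ at each $x_z$ under every attack.*

*Proof.* For $\mu<5$, work in $\mathbb R$ and let $\xi_j=-\sigma+2\sigma j/n$. Consecutive points are at most $B$ apart. Set
$$x_2=-x_1=\sigma+B,\quad y_2=-y_1=\sigma,\quad y_{j,1}=\xi_{j-1},\quad y_{j,2}=\xi_j,\quad E_j=(\xi_{j-1},\xi_j).$$
The sum in (ii) telescopes. The sign rule achieves at least $2\Phi(1)-1>1/2$, where $\Phi$ is the standard normal distribution function.

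For $\mu\ge5$, work in $\mathbb R^K$. Set $x_z=2Be_z$, $y_z=y_{1,z}=Be_z$ and $E_1=\{t\mathbf 1:0<t<2B/K\}$. Properties (i) and (ii) are immediate. After any attack on $x_z$, coordinate $z$ exceeds every other coordinate by at least $(2-\sqrt2)B$. Choosing the largest noisy coordinate errs with probability at most
$$K\,\Phi\big(-(\sqrt2-1)\mu\big)\le\tfrac K2e^{-\mu^2/12}\le\tfrac14,$$
which proves (iii). □

A *table* is an exchangeable, mean-zero, finitely supported random list $(u_1,\dots,u_K)$ of vectors in $[-1,1]^m$. Define $M(w)=\mathbb E\max_a(-u_a\cdot w)$.

Given a table, a center $\theta\in\Delta$ and $0<\kappa\le1/3$, form a room from two equally likely kinds of state:

- A *test state* is $x_z$, with $z$ uniform. Action $a$ pays $(\frac12+\kappa\chi(a,z))\mathbf 1$.
- An *exposed state* consists of a uniform $j\in[n]$ and an independent draw of the table. Each outcome has its own point of $E_j$. Action $a$ pays $\frac12\mathbf 1+\frac14(u_a-(\theta\cdot u_a)\mathbf 1)$.

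All rewards lie in $[0,1]^m$.

**Lemma 6 (Cancellation).** *Let $w=\omega-\theta$. Then $v_\theta(\omega)\ge\frac12+\frac\kappa4-\frac18\|w\|_1$. There is also an attack under which every rule earns at most $\frac12+\frac\kappa2$, and earns exactly $\frac12$ if $M(w)\ge4n\kappa$.*

*Proof.* At an exposed state, the $\omega$-reward is $\frac12+\frac14u_a\cdot w$. The first claim follows from (iii).

Put $q=\min\{1,4n\kappa/M(w)\}$, with $q=1$ if $M(w)=0$. The attacker moves each $x_z$ to $y_z$. At an exposed state it displays $y_{j,z}$. With probability $q$ it chooses $z$ uniformly among the minimizers of $u_z\cdot w$, and otherwise uniformly in $[K]$.

By exchangeability, $z$ is uniform and $\mathbb E[u_z\cdot w\mid z]=-qM(w)$. The other $K-1$ conditional means are equal, and all $K$ sum to zero. Hence
$$\mathbb E[u_a\cdot w\mid z]=-qM(w)\chi(a,z).$$
Let $A=\frac1K\sum_z\chi(\psi(y_z),z)\in[-1,1]$. By (ii), the rule $\psi$ earns
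$$\frac12+\frac A2\Big(\kappa-\frac{qM(w)}{4n}\Big).$$
The bracket lies in $[0,\kappa]$ and vanishes when $M(w)\ge4n\kappa$. □

For these rooms we apply Lem. 4 with
$$f=\tfrac12,\qquad\gamma=\kappa/8,\qquad S_\theta=\{\omega:M(\omega-\theta)<4n\kappa\},$$
where $M$ is computed from the table of room $\theta$. Condition (b) holds by Lem. 6. Condition (a) holds whenever some center is within $\ell_1$ distance $\kappa$ of the target.

### D.4 Proof of Thm. 3, Part 1

Take $r=1$ if $\mu<5$, and $r=\min\{m,\lfloor\mu^2/25\rfloor\}$ otherwise. Split $[m]$ into $r$ nonempty blocks of size at most $2m/r$. Draw $s\in\{\pm1\}^m$ uniformly. The table lists, in random order, the $2^r$ vectors obtained from $s$ by negating a subset of the blocks.

Khintchine's inequality states that $\mathbb E|\sum_is_iw_i|\ge\|w\|_2/2$. Applied on each block, it gives
$$\frac{M(w)}n\ge\frac1{2n}\sum_{\text{blocks }I}\|w_I\|_2\ge\frac1n\sqrt{\frac r{8m}}\,\|w\|_1\ge\frac{\bar\tau}{20}\|w\|_1 .$$
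The last step uses $n\le7/\mu$ when $\mu<5$, and $r\ge\min\{m,\mu^2/50\}$ otherwise.

Thus $S_\theta$ lies in an $\ell_1$ ball of radius $80\kappa/\bar\tau$. The first $k$ coordinates of a uniform target have density $k!$, so $S_\theta$ has probability at most $(160\kappa/\bar\tau)^k$.

Take $\kappa=\bar\tau h/7680$, which makes this probability at most $1/(48N)$. Let $\Theta$ be a finite $\kappa$-net of $\Delta$ in $\ell_1$. Lem. 4 gives regret at least $\kappa/16=\Omega(\bar\tau h)$. Choosing the harder of this family and that of Sec. D.2 proves part 1. □

### D.5 Proof of Thm. 3, Part 2

To remove the factor $\sqrt m$, we give each center its own vulnerable directions.

**Lemma 7 (Separated preferences).** *There is an absolute $c_0>0$ with the following property. For all integers $k,L\ge1$, there are a finite set $\Theta\subset\Delta$ with $|\Theta|\ge(c_0L)^k$ and finitely supported random vectors $u^\theta\in[-1,1]^m$ such that*
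$$\mathbb E|u^\theta\cdot(\theta'-\theta)|\ge\frac1{512L}\qquad\text{for all distinct }\theta,\theta'\in\Theta .$$

*Proof.* Let $r\ge1$ be the least integer with $64^r\ge m$. Then $r^2\le k$. For $x\in\{0,\dots,L-1\}^k$ and $0\le j\le r$, use coordinatewise division with remainder to write
$$x=128^jz_j(x)+y_j(x).$$
We thin the set of points in three steps.

*Step 1: gaps between cubes.* Keep $x$ only if every coordinate of $y_j(x)$ is at most $128^j-32^j$, for all $1\le j\le r$. The forbidden residues come last in each period, so level $j$ removes at most $4^{-j}L$ values of each coordinate. At least $(2L/3)^k$ points remain. For any two of them and every $0\le j\le r$,
$$\|x-x'\|_1\ge32^j\|z_j(x)-z_j(x')\|_1 .$$

*Step 2: separation between cubes.* For each $0\le j\le r$, greedily color $\mathbb Z^k$ so that distinct points within $\ell_1$ distance $2^{-j}k$ get different colors. The number of colors is at most the number of lattice points in such a ball. With $b=2^{-j-1}$, this is at most
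$$b^{-2^{-j}k}\Big(\frac{1+b}{1-b}\Big)^k\le\exp\big(2^{-j}k\,((j+1)\ln2+2)\big).$$
The product over $j$ is at most $e^{7k}$. Keep a largest class on which the colors of $z_0(x),\dots,z_r(x)$ are all constant. Within this class,
$$z_j(x)\ne z_j(x')\quad\Longrightarrow\quad\|x-x'\|_1\ge16^jk. \tag{3}$$

*Step 3: spheres.* Keep a largest class on which $\|y_j(x)\|_2^2$ is constant for each $1\le j\le r$. There are at most $(k2^{14r})^r\le2^{16k}$ classes.

At least $(c_0L)^k$ points remain, where $c_0=\frac23e^{-7}2^{-16}$. Map each remaining $x$ to the preference $\theta$ whose first $k$ coordinates are $x/(Lk)$. For $1\le j\le r$, let $u^\theta=(y_j(x)/128^j,0)$ with probability $2^{-j}$. With the remaining probability $2^{-r}$, let $u^\theta$ be a uniform sign vector.

Take $x'\ne x$. If $z_r(x)\ne z_r(x')$, then (3) and Khintchine's inequality give
$$\mathbb E|u^\theta\cdot(\theta'-\theta)|\ge2^{-r}\frac{16^r}{2\sqrt m\,L}\ge\frac1{2L}.$$

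Otherwise, let $j\ge1$ be least with $z_j(x)=z_j(x')$. The vectors $y_j(x)$ and $y_j(x')$ have equal Euclidean norms, and their difference is $x-x'$. By (3) at level $j-1$,
$$y_j(x)\cdot(x-x')=\tfrac12\|x-x'\|_2^2\ge\frac{\|x-x'\|_1^2}{2k}\ge\tfrac12\,256^{j-1}k .$$
This outcome alone contributes at least $2^{-j}\,256^{j-1}/(2\cdot128^jL)=1/(512L)$. □

*Proof of part 2.* Apply Lem. 7 with $L=\lceil48/(c_0h)\rceil$, so that $|\Theta|\ge48N$. Let the target be uniform on $\Theta$. Use Lem. 5 with $K=2$, for which $n\le3/\tau$.

Give room $\theta$ the table $(su^\theta,-su^\theta)$, where $s$ is an independent uniform sign. Then $M(w)=\mathbb E|u^\theta\cdot w|$. With $\kappa=1/(2048nL)$, Lem. 7 gives $S_\theta\cap\Theta=\{\theta\}$.

Lem. 4 yields regret at least $\kappa/16=\Omega(\tau h)$. Choosing the harder of this family and that of Sec. D.2 completes the proof. □

## E Proofs of the Corollaries

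*Proof of Cor. 1.* Every per-step attack has total budget at most $B$. Hence Lem. 1 holds for the per-step robust values, and Thms. 1 and 2 use nothing else about attacks.

For the lower bounds, put $H'=H-1$ and build the rooms for the budget $B'=\epsilon_0\sqrt{H'}\ge B/\sqrt2$. Replace each room state $x$ by a deterministic path of states $x/\sqrt{H'}+b_t$, for $t=1,\dots,H'$. The offsets $b_t$ are fixed and far apart, and only the last action matters.

An attack that displayed $y$ now displays $y/\sqrt{H'}+b_t$. It respects the per-step limit and reveals only $y$. Conversely, under any per-step attack, the noisy observations $o_t$ satisfy
$$\frac1{\sqrt{H'}}\sum_t(o_t-b_t)=x+\delta+\xi,\qquad \|\delta\|_2\le B',\quad \xi\sim\mathcal N(0,\sigma^2I).$$
Here $\delta$ may depend on $\xi$. However, both rules in Lem. 5(iii) can err only on an event determined by $\xi$ alone, and the proof bounds the probability of that event. Lem. 6 and the rest of Appx. D therefore carry over. □

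*Proof of Cor. 2.* Associate with each preference $\omega$ the pair $(\omega,J(\omega))$, where $J(\omega)$ is the clean return of the trainer's reply. For any source $\omega_i$, Lem. 1 gives
$$V^\star(\omega)-\mathrm{Cert}(\omega)\le(J(\omega)-J_i)\cdot(\omega-\omega_i)+2\tau\|\omega-\omega_i\|_1+2\eta .$$

Let $\rho_j=2^j\cdot4eh$. Let $j^\star$ be the least $j\ge0$ such that $\rho_j>1$ or the target shares a cell of Lem. 2, at scale $\rho_j$, with some source. In either case the loss is at most $2\rho_{j^\star}^2+4\tau\rho_{j^\star}+2\eta$.

A cell of probability $p$ contains the target and no source with probability $p(1-p)^N\le1/N$. Summing over cells gives $\mathbb P(j^\star>j)\le2^{-jk}$. For $k\ge3$, this implies $\mathbb E\,4^{j^\star}\le9$, which proves the upper bound.

The lower bound follows from parts 2 and 3 of Thm. 3, with the sources included in the seed. □
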